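\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\defeq}{\overset{\text{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CF}{C_{\mathrm{F}}}
\newcommand{\CWF}{C_{\mathrm{WF}}}
\newcommand{\mub}{\bar{\mu}}
\newcommand{\phib}{\bar{\varphi}}

\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Feedback Increases the Capacity of Multiserver Queues with Exponential Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Feedback does not increase the timing capacity of a queue with one exponential server. We show that with any finite number $m\ge 2$ of exponential servers it strictly increases both the capacity and the capacity at every output rate below saturation. More generally, consider a continuous-time queue whose departure intensity is a nondecreasing, eventually constant function of the number of packets present, and is positive exactly when the queue is nonempty. Feedback leaves its capacity unchanged if and only if the queue is a single exponential server. In all other cases neither capacity is known, and the proof separates them without computing either.

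Near saturation the gain is unbounded in $m$. As the output rate approaches its maximum, feedback, and even weak feedback, conveys one nat per unused service opportunity. Without feedback the corresponding figure is $O((\ln m/m)^{1/3})$.
\end{abstract}

\section{Introduction}
In the timing channel of Anantharam and Verd\'u~\cite{AV}, a transmitter chooses when to send identical packets to a queue, and a receiver sees only when they leave. With feedback, the transmitter also sees the departures as they occur. For one server with exponential service times of rate $\mu$, the capacities without and with feedback at output rate $\lambda$ are
\begin{equation}
C(\lambda)=\CF(\lambda)=\lambda\ln\frac{\mu}{\lambda},\qquad 0<\lambda<\mu .
\label{eq:AV}
\end{equation}
Later work on feedback kept the single server and varied the service distribution, guided by the hypothesis that memoryless service is what makes feedback useless. Aptel and Tchamkerten~\cite{AT} gave a sufficient condition for a strict gain and the first examples. Sahasranand and Tchamkerten~\cite{ST} treated service times with bounded support.

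We keep the service memoryless and vary the number of servers. The multiserver timing channel was studied by Sundaresan and Verd\'u~\cite{SV}, who obtained bounds and left its capacity open. There is some reason to expect the equality in~\eqref{eq:AV} to persist. Its proof rests on Burke's theorem~\cite{Burke}, that Poisson arrivals produce Poisson departures, and this theorem holds for any number of exponential servers.

We show that the equality fails as soon as there is a second server. With $m\ge2$ exponential servers of rate $\mu$,
\begin{equation}
C(\lambda)<\CF(\lambda)\quad\text{for all } 0<\lambda<m\mu,
\qquad\text{and}\qquad C<\CF .
\label{eq:main}
\end{equation}
The same holds for every queue whose departure intensity is a nondecreasing, eventually constant function of its occupancy, vanishes only at zero, and takes at least two positive values (Theorem~\ref{thm:main}). The gain can be large. When $\lambda$ is close enough to $m\mu$, feedback multiplies $C(\lambda)$ by at least a constant times $(m/\ln m)^{1/3}$ (Theorem~\ref{thm:heavy}).

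The arguments of~\cite{AT,ST} use two properties of a single server. Feedback reduces the queue to a memoryless additive channel, and the entropy of the departures given the message does not depend on the code. It then suffices to compare output entropies with a known optimum. Both properties are lost with two servers, so we argue by contradiction. Suppose that inputs fixed in advance achieve the feedback capacity.
\begin{itemize}
\item Such an input must be optimal after every departure history that it can produce. Pieces of different inputs can therefore be spliced together without loss.
\item It is strictly suboptimal to send one packet to an empty multiserver queue and a second one a short time $\theta$ later. Sending both together, at one of the two instants chosen at random, changes the output law by $O(\theta^2)$ and conveys additional information of order $\theta$.
\item Consequently, the inputs must avoid certain pairs of a packet index and an arrival time, and these pairs can be named arbitrarily far in advance. This is impossible, because shifting all future indices and times costs only a bounded amount of information.
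\end{itemize}

\subsection*{Related work}
The discrete-time counterpart of~\eqref{eq:AV} is given in~\cite{BA}. For one exponential server, feedback also leaves the finite-horizon information radii unchanged, even under a packet budget~\cite{FGZ}. The infinite-server queue appears in molecular communication as the identical-token channel~\cite{RM}. We know of no earlier proof that feedback increases the capacity of a multiserver queue.

For other channels with memory, a gain is usually established by evaluating both capacities or by separating them with computable bounds; see, for instance,~\cite{SOP,Thangaraj}. Equality has been established by reproducing the optimal output law without feedback~\cite{PAW,ZCW}.

We borrow several ideas. The minimax output law is due to Kemperman~\cite{Kemperman}, and dynamic programming against a fixed output law is used in~\cite{HSPKS} to bound capacities. The use of bounded relative entropy to exclude a preferred phase is adapted from statistical mechanics~\cite{BLP}. The proof of Theorem~\ref{thm:heavy} uses capacity per unit cost~\cite{Verdu} and a two-part description in the manner of~\cite{BC}.

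Section~\ref{s:model} sets up the channel, Section~\ref{s:results} states the results, and Section~\ref{s:proofs} proves them. Section~\ref{s:conclusion} lists some questions that we do not settle.

\subsubsection*{Notation}
Information is measured in nats. We write $D(\cdot\|\cdot)$ for relative entropy, $h_b$ for binary entropy, $x\wedge z$ for $\min\{x,z\}$, and $(x)_+$ for $\max\{x,0\}$. A \emph{path} on a bounded interval is a finite subset $y$ of that interval, and $|y|$ is its cardinality. Paths on $(s,t]$ are identified with paths on $(0,t-s]$ by translation. The law of the unit-rate Poisson process on the interval under consideration is $\Pi$. Finally, $\varphi(x,z)\defeq x\ln(x/z)-x+z$.

\section{System Model and Preliminaries}
\label{s:model}
Time is continuous and the waiting room is unlimited. The system holds $N_t$ packets at time $t$, and packets leave one at a time with intensity $\mu_{N_{t-}}$. We assume throughout that, for some integer $m\ge1$,
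\begin{equation}
0=\mu_0<\mu_1\le\mu_2\le\cdots\le\mu_m=\mu_{m+1}=\cdots=\mu_\infty\defeq\mub<\infty .
\label{eq:rates}
\end{equation}
The \emph{$m$-server queue} is the first-in-first-out queue with $m$ exponential servers of rate $\mu$. It corresponds to $\mu_x=(x\wedge m)\mu$.

Let $A_t$ be the number of packets sent in $[0,t]$ and $Y_t$ the number of departures in $(0,t]$. If $x$ packets are present initially, then $N_t=x+A_t-Y_t$. Unless stated otherwise, $x=0$. The path of departures on $(s,t]$ is denoted $Y_s^t$, and $Y^t\defeq Y_0^t$.

\begin{defn}[Strategies and schedules]
A \emph{strategy} $\sigma$ is a measurable rule that produces a nondecreasing, right-continuous process $A_t\in\{0,1,\ldots,\infty\}$, where $A_t$ is a function of $Y^t$. A \emph{schedule} is a strategy that ignores the departures. It is described by its arrival times $a=(a_1\le a_2\le\cdots)$, with $a_i\in[0,\infty]$.
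\end{defn}

\begin{defn}[Timing code]
An $(n,M,T,\epsilon)$-code assigns to each of $M$ equally likely messages a strategy that sends $n$ packets. A decoder estimates the message from the departure times $d_1<\cdots<d_n$ with average error probability at most $\epsilon$, and $\E[d_n]\le T$. The code is \emph{without feedback} if all its strategies are schedules.
\end{defn}

\begin{defn}[Capacities]
The feedback capacity $\CF$ is the supremum of $\liminf_n (\ln M_n)/T_n$ over sequences of $(n,M_n,T_n,\epsilon_n)$-codes with $T_n\to\infty$ and $\epsilon_n\to0$. Imposing $T_n=n/\lambda$ gives the feedback capacity $\CF(\lambda)$ at output rate $\lambda$. Restricting to codes without feedback gives $C$ and $C(\lambda)$.
\end{defn}

For the $m$-server queue we also consider weak feedback~\cite{AT}, under which the transmitter is told only the instants at which packets enter service. These instants can be computed from the arrivals and the departures, so the corresponding capacity satisfies $C(\lambda)\le\CWF(\lambda)\le\CF(\lambda)$.

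We use three standard facts. First, the law $P_\sigma$ of $Y^T$ under a strategy $\sigma$ has density
\begin{equation}
\frac{dP_\sigma}{d\Pi}(y)=\exp\left(\int_0^T(1-\mu_{N_t})\,dt\right)\prod_{t\in y}\mu_{N_{t-}},
\label{eq:density}
\end{equation}
with $\mu_x=0$ for $x\le0$; see~\cite{Bremaud}. If a predictable process $q_t$ is bounded and bounded away from zero, then
\begin{equation}
\E_\sigma\Bigg[\sum_{t\in Y^T}\ln\frac{\mu_{N_{t-}}}{q_t}-\int_0^T(\mu_{N_t}-q_t)\,dt\Bigg]
=\E_\sigma\int_0^T\varphi(\mu_{N_t},q_t)\,dt .
\label{eq:comp}
\end{equation}
Taking $q_t=1$ shows that, given the past, an interval of length $s$ carries at most $\phib s$ nats, where $\phib\defeq\max_x\varphi(\mu_x,1)$.

Second, if $\sigma$ is drawn from a prior $\pi$ and $P_\pi$ is the resulting output law, then for every law $R$,
\begin{equation}
\int D(P_\sigma\|R)\,\pi(d\sigma)=I_T(\pi)+D(P_\pi\|R),\qquad I_T(\pi)\defeq I(\sigma;Y^T).
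\label{eq:golden}
\end{equation}
For this identity and the other basic properties of relative entropy, see~\cite{PW}.

Third, a transmitter with feedback can \emph{hold back} the packets in excess of $m$ and release them as departures occur. This replaces $N_t$ by $N_t\wedge m$ and, by~\eqref{eq:rates}, does not change the law of the departures.

\section{Results}
\label{s:results}
We begin with a rate that is achievable with feedback. For $0<\lambda\le\mub$, let
\[
\Gamma(\lambda)\defeq\sup\frac{I_T(\pi)}{T}.
\]
The supremum is over integers $T\ge1$ and finitely supported priors $\pi$ on strategies, started with $m$ packets in the system, such that $\E_\pi[Y_T]=\lambda T$. For $\gamma\in\mathbb{R}$, let
\[
c(\gamma)\defeq\sup_{0<\lambda\le\mub}\{\Gamma(\lambda)+\gamma\lambda\}.
\]

\begin{propn}
\label{prop:ach}
The function $\Gamma$ is concave and bounded, with $\Gamma(\mub)=0$. For $0<\lambda<\mub$ we have $0<\Gamma(\lambda)\le\CF(\lambda)$.
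\end{propn}

Without feedback, what remains of a schedule $a$ at time $t$ is the schedule
\[
Z_t\defeq\big((a_{Y_t+i}-t)_+\big)_{i\ge1},
\]
whose zero entries are the packets in the system. Given $a$ and $Y^t$, the later departures have law $P_{Z_t}$. We call a law $\nu$ on schedules a \emph{stationary input} if $a\sim\nu$ implies $Z_t\sim\nu$ for all $t\ge0$.

\begin{propn}
\label{prop:stat}
For each $0<\lambda<\mub$ there is a stationary input $\nu$ such that $\E_\nu[Y_T]=\lambda T$ and $I_T(\nu)\ge C(\lambda)T$ for all $T>0$. There is also a stationary input $\nu$ such that $I_T(\nu)\ge CT$ for all $T>0$.
\end{propn}

The central step is that no such input can keep up with feedback.

\begin{propn}
\label{prop:key}
Suppose that $\mu_1<\mub$, and let $\gamma\in\mathbb{R}$. No stationary input $\nu$ with $\sup_T I_T(\nu)=\infty$ satisfies
\begin{equation}
I_T(\nu)+\gamma\,\E_\nu[Y_T]\ge c(\gamma)\,T\qquad\text{for all }T>0 .
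\label{eq:hyp}
\end{equation}
\end{propn}

The three propositions yield the following dichotomy.

\begin{thm}
\label{thm:main}
Consider a queue whose departure rates satisfy~\eqref{eq:rates}.
\begin{enumerate}
\item[i.] If $\mu_1=\mub$, then $C=\CF$, and $C(\lambda)=\CF(\lambda)$ for every $0<\lambda<\mub$.
\item[ii.] If $\mu_1<\mub$, then $C<\CF$, and $C(\lambda)<\CF(\lambda)$ for every $0<\lambda<\mub$.
\end{enumerate}
\end{thm}

Case i is the single exponential server of~\cite{AV}. The new statement is case ii.

\begin{cor}
For every finite $m\ge2$, the queue with $m$ exponential servers of rate $\mu$ satisfies~\eqref{eq:main}.
\end{cor}

Theorem~\ref{thm:main} does not say how large the gain is. The next result quantifies it near saturation. The difference $m\mu-\lambda$ is the rate of service opportunities that are lost because servers are idle.

\begin{thm}
\label{thm:heavy}
There is an absolute constant $K_0$ such that, for the queue with $m\ge2$ exponential servers of rate $\mu$,
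\begin{equation}
C(\lambda)\le K_0\left(\frac{\ln m}{m}\right)^{1/3}(m\mu-\lambda)\qquad\text{for all }0<\lambda<m\mu ,
\label{eq:heavyC}
\end{equation}
whereas
\begin{equation}
\lim_{\lambda\uparrow m\mu}\frac{\CWF(\lambda)}{m\mu-\lambda}
=\lim_{\lambda\uparrow m\mu}\frac{\CF(\lambda)}{m\mu-\lambda}=1 .
\label{eq:heavyF}
\end{equation}
\end{thm}

Thus no inequality of the form $\CF(\lambda)\le K\,C(\lambda)$ holds for all $m$ and $\lambda$, and the same is true of $\CWF(\lambda)$. By comparison, for one server~\eqref{eq:AV} gives the limit $1$ without any feedback.

The reason is as follows. A lost opportunity is worth a full nat when all the servers are idle together, and much less when only a few are. With feedback, the transmitter can empty the system on rare occasions and keep it saturated the rest of the time. Without feedback, it loses track of the backlog during a long saturated period, and cannot end that period without wasting many opportunities.

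\section{Proofs}
\label{s:proofs}
We prove the three propositions in order, and then the two theorems. The proof of Theorem~\ref{thm:heavy} does not use Proposition~\ref{prop:key}.

\subsection{Proof of Proposition~\ref{prop:ach}}
By holding back packets, a strategy can keep at most $m$ packets in the system and refill it to exactly $m$ at time $T$. Successive blocks of length $T$ are then independent uses of the channel $\sigma\to Y^T$.

Two priors with block lengths $T_1$ and $T_2$ can therefore be repeated up to the common length $T_1T_2$ and then mixed. The mean number of departures is linear in the prior and mutual information is concave, so $\Gamma$ is concave. It is bounded by $\phib$. A strategy with $\E[Y_T]=\mub T$ has Poisson departures of rate $\mub$, so $\Gamma(\mub)=0$. If $0<\lambda<\mub$ and $T>m/\lambda$, a nontrivial mixture of ``send nothing'' and ``keep $m$ packets in the system'' has $\E[Y_T]=\lambda T$. Hence $\Gamma(\lambda)>0$.

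Now fix $0<\lambda<\mub$, a pair $(T,\pi)$ admissible for $\Gamma(\lambda)$, and a small $\varepsilon>0$. Given $n$, use $k=\lfloor(1-\varepsilon)n/(\lambda T)\rfloor$ blocks. The coding theorem for memoryless channels with finite input alphabet gives codes with $\ln M\ge k(I_T(\pi)-\varepsilon)$, vanishing error probability, and a common codeword type that tends to $\pi$.

For each codeword, the number of packets needed in the $k$ blocks has mean $(1-\varepsilon)n+o(n)$ and variance $O(n)$. The transmitter stops if it runs out of packets, which has vanishing probability. Otherwise it sends all remaining packets at time $kT$. Then
\[
\E[d_n]\le\frac{(1-\varepsilon)n}{\lambda}+\frac{\varepsilon n}{\mub}+o(n)\le\frac n\lambda
\]
for large $n$. Letting $\varepsilon\downarrow0$ gives $\CF(\lambda)\ge I_T(\pi)/T$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:stat}}
The set of schedules is compact and metrizable under coordinatewise convergence in $[0,\infty]$. Along a convergent sequence of schedules, the densities~\eqref{eq:density} converge $\Pi$-almost everywhere. Hence $a\mapsto P_a$ is continuous in total variation on every bounded interval. It follows that $\E_a[Y_T]$, $D(P_a\|\Pi)$, and $\E_a[f(Z_s)]$ for continuous $f$ are bounded continuous functions of $a$. By~\eqref{eq:golden} with $R=\Pi$ and the lower semicontinuity of relative entropy, $I_T(\nu)$ is upper semicontinuous under weak convergence of $\nu$.

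Take codes without feedback, indexed by a sequence of values of $n$, with $T_n\to\infty$, $\epsilon_n\to0$, and rates tending to $C(\lambda)$ (respectively, to $C$). Let $U$ be the message and set $a_i=\infty$ for $i>n$. The stopping time $\tau\defeq d_n+T_n-\E[d_n]$ has mean $T_n$. Define a law $\nu_n$ on schedules by
\[
\int f\,d\nu_n\defeq\frac1{T_n}\,\E\int_0^\tau f(Z_t)\,dt ,
\]
and let $\nu$ be a weak limit point of the $\nu_n$. Replacing $f(a)$ by $\E_a[f(Z_s)]$ replaces $f(Z_t)$ by $f(Z_{t+s})$ on the right, and so changes the value by at most $2s\|f\|_\infty/T_n$. Hence $\nu$ is stationary.

Let $\hat\nu_t$ be the conditional law of $Z_t$ given $Y^t$. Then
\[
I(U;Y_t^{t+T}\mid Y^t)=\E[I_T(\hat\nu_t)],
\]
and $I_T(\hat\nu_t)=0$ for $t\ge\tau$. Apply the chain rule at the times $s,s+T,s+2T,\ldots$ and average over $s\in[0,T]$. With Fano's inequality and the concavity of $I_T$, this gives
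\[
(1-\epsilon_n)\ln M_n-\ln2
\le\phib T+\frac1T\,\E\int_0^\tau I_T(\hat\nu_t)\,dt
\le\phib T+\frac{T_n}{T}\,I_T(\nu_n).
\]
Dividing by $T_n$ and using upper semicontinuity yields the stated bounds on $I_T(\nu)$.

Finally, if $T_n=n/\lambda$, then
\[
\E_{\nu_n}[Y_1]=\frac1{T_n}\,\E\sum_{i=1}^n(d_i\wedge1)\in\left[\frac{n-\mub}{T_n},\frac n{T_n}\right].
\]
So $\E_\nu[Y_1]=\lambda$, and stationarity gives $\E_\nu[Y_T]=\lambda T$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:key}}
Suppose that such an input $\nu$ exists, and write $c=c(\gamma)$. Let $r\ge1$ be the index for which
\[
\mu_1=\cdots=\mu_r<\mu_{r+1}.
\]
For the $m$-server queue, $r=1$. Constants in this proof may depend on the rates, on $\gamma$, and on $\nu$, but never on the horizon $T$.

If $\nu$-almost every schedule had all its entries in $\{0,\infty\}$, stationarity would force $A_0\in\{0,\infty\}$, and then $I_T(\nu)\le\ln2$ for all $T$. We may therefore fix an integer $k_0\ge0$ and a number $\ell\in(0,1]$ such that
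\begin{equation}
\nu\big(A_0=k_0,\ \ell<a_{k_0+1}<\infty\big)>0 .
\label{eq:ell}
\end{equation}

\subsubsection{The optimal output law under feedback}
For $x\in\{0,1,\ldots,\infty\}$ and a law $R\ll\Pi$ on $(0,T]$, define
\begin{align*}
V_T(x,R)&\defeq\sup_\sigma\big\{D(P_\sigma\|R)+\gamma\,\E_\sigma[Y_T]\big\},\\
G_T(x)&\defeq\sup_\pi\big\{I_T(\pi)+\gamma\,\E_\pi[Y_T]\big\}.
\end{align*}
Here the strategies start with $x\wedge m$ packets and the priors are finitely supported. Both quantities are nonincreasing in $x$, since packets can be added at time $0$. By~\eqref{eq:golden}, $V_T(x,R)\ge G_T(x)\ge G_T(m)$.

\begin{lemma}
\label{lem:center}
There is a law $Q_T$, equivalent to $\Pi$, such that $V_T(0,Q_T)=G_T(0)$. No other law $R\ll\Pi$ satisfies $V_T(0,R)\le G_T(0)$. Moreover, there is a constant $K$ such that for all $T\ge0$,
\begin{equation}
cT-K\le G_T(m)\le G_T(0)\le cT+K .
\label{eq:span}
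\end{equation}
\end{lemma}

\begin{proof}
The first two assertions are Kemperman's theorem~\cite{Kemperman} with a linear reward, and we recall the argument. Let $F(\pi)=I_T(\pi)+\gamma\E_\pi[Y_T]$ and take priors with $F(\pi_i)\to G_T(0)$. For $\pi=(\pi_i+\pi_j)/2$, identity~\eqref{eq:golden} gives
\[
2F(\pi)=F(\pi_i)+F(\pi_j)+D(P_{\pi_i}\|P_\pi)+D(P_{\pi_j}\|P_\pi).
\]
By Pinsker's inequality, $P_{\pi_i}$ converges in total variation to some $Q_T\ll\Pi$. For any $\sigma$, the prior $(1-\varepsilon)\pi_i+\varepsilon\delta_\sigma$ shows that
\[
G_T(0)\ge(1-\varepsilon)F(\pi_i)+\varepsilon\big\{D\big(P_\sigma\|(1-\varepsilon)P_{\pi_i}+\varepsilon P_\sigma\big)+\gamma\E_\sigma[Y_T]\big\}.
\]
Let $i\to\infty$ and then $\varepsilon\downarrow0$. Lower semicontinuity gives $V_T(0,Q_T)\le G_T(0)$. Conversely, $V_T(0,R)\ge F(\pi_i)+D(P_{\pi_i}\|R)$, so that $V_T(0,R)\ge G_T(0)+D(Q_T\|R)$. This proves equality and uniqueness. Keeping the system saturated produces a Poisson process, whose divergence from $Q_T$ is finite. Hence $\Pi\ll Q_T$.

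By~\eqref{eq:golden} and~\eqref{eq:hyp}, $G_T(0)=V_T(0,Q_T)\ge cT$. By the definition of $c$, $G_T(m)\le cT$ for integer $T$. Rounding up gives $G_T(m)\le cT+|c|+|\gamma|\mub$ for all $T$.

Finally, a transmitter that starts with $m$ packets can wait until the system empties, at a time $\zeta$ of finite mean, and then use a prior designed for the empty system. This loses at most $\phib\,\E[\zeta]$ nats and changes $\E[Y_T]$ by at most $m+\mub\,\E[\zeta]$. So $G_T(0)-G_T(m)$ is bounded, and~\eqref{eq:span} follows.
\end{proof}

For $R$ equivalent to $\Pi$ and $0\le t\le T$, we have the dynamic programming identity
\begin{equation}
V_T(x,R)=\sup_\sigma\Big\{D(P_\sigma\|R)+\E_\sigma\big[\gamma Y_t+V_{T-t}\big(N_t,R(\cdot\mid Y^t)\big)\big]\Big\},
\label{eq:DP}
\end{equation}
where the divergence is taken on $(0,t]$. The inequality $\le$ is the chain rule. For the reverse inequality, hold back packets until time $t$ and then continue with a nearly optimal strategy. The continuation can be chosen measurably. Indeed, $V_{T-t}(x,\cdot)$ is a supremum of lower semicontinuous functions on a subset of the separable space $L^1(\Pi)$, and is therefore the supremum of countably many of them.

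From now on write $Q=Q_T$. For a path $y$ on $(0,t]$, define
\[
v_t(x,y)\defeq V_{T-t}\big(x,Q(\cdot\mid y)\big)-c(T-t).
\]
By Lemma~\ref{lem:center},
\begin{equation}
v_t\ge-K,\qquad v_0(0,\emptyset)\le K,\qquad v_T=0 .
\label{eq:vbounds}
\end{equation}

\begin{lemma}
\label{lem:bounded}
For each $t$ and $\Pi$-almost every $y$, we have $v_t(m,y)\le K$ and $v_t(0,y)<\infty$.
\end{lemma}

\begin{proof}
Let $B$ be the set of $y$ for which $V_{T-t}(m,Q(\cdot\mid y))>G_{T-t}(0)$. Form $Q'$ from $Q$ by replacing $Q(\cdot\mid y)$ with $Q_{T-t}$ for $y\in B$. For such $y$ and every $x$,
\[
V_{T-t}(x,Q_{T-t})\le G_{T-t}(0)<V_{T-t}\big(x,Q(\cdot\mid y)\big).
\]
By~\eqref{eq:DP}, $V_T(0,Q')\le V_T(0,Q)$, so $Q'=Q$ by uniqueness. The two conditional laws differ for every $y\in B$, so $B$ is null. The first claim now follows from~\eqref{eq:span}.

For the second, apply~\eqref{eq:DP} to the schedule that sends $k$ packets at time $0$ and no others. Under this schedule every path with $|y|=k$ has positive density and leaves the system empty. Hence $v_t(0,y)<\infty$ for almost all such paths, for each $k$.
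\end{proof}

\subsubsection{Regret}
Let $s\le t\le T$, and let $y$ be a path on $(0,s]$. For a law $R$ of a path $Y'$ on $(s,t]$ with $|Y'|\le x$, set
\[
\Phi^x_{s,t}(R\mid y)\defeq D\big(R\,\|\,Q(\cdot\mid y)\big)+\E_R\big[\gamma|Y'|-c(t-s)+v_t(x-|Y'|,\,y\cup Y')\big].
\]
Here and below, $Q(\cdot\mid y)$ is restricted to the interval on which the first argument of the divergence is defined. For finite $x$, \eqref{eq:vbounds} gives
\begin{equation}
\Phi^x_{s,t}(R\mid y)\ge-K-|\gamma|x-|c|(t-s).
\label{eq:philow}
\end{equation}
Suppose that a coin selects $R_1$ with probability $\alpha$ and $R_2$ otherwise. Let $I\in[0,h_b(\alpha)]$ be the mutual information between the coin and $Y'$. Suppressing the fixed arguments, \eqref{eq:golden} gives
\begin{equation}
\alpha\Phi(R_1)+(1-\alpha)\Phi(R_2)=\Phi\big(\alpha R_1+(1-\alpha)R_2\big)+I .
\label{eq:mix}
\end{equation}

A \emph{plan} $b$ on $[s,t]$ is a list of $|b|\le\infty$ arrival times in $[s,t]$, fixed in advance. Let $P_{x,b}$ be the law of the departures on $(s,t]$ when $b$ is executed with $x$ packets already present. When $v_s(x,y)<\infty$, the \emph{regret} of $b$ is
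\[
\rho_{s,t}(b\mid x,y)\defeq v_s(x,y)-\Phi^{x+|b|}_{s,t}(P_{x,b}\mid y).
\]
By~\eqref{eq:DP}, regret is nonnegative. By the chain rule it is also additive. That is, if $b$ is cut into a plan $b'$ on $[s,s']$ followed by a plan $b''$ on $[s',t]$, then
\begin{equation}
\rho_{s,t}(b\mid x,y)=\rho_{s,s'}(b'\mid x,y)+\E\big[\rho_{s',t}\big(b''\mid x+|b'|-|Y'|,\,y\cup Y'\big)\big],
\label{eq:add}
\end{equation}
where $Y'\sim P_{x,b'}$. Arrivals at time $s'$ may be divided between $b'$ and $b''$, and intervals of length zero are allowed.

We first show that the system can be emptied, with a prescribed number of departures, at bounded cost. For $0\le j\le r$ and $s+\ell/4\le s'\le s+2$, let $\Lambda^j_{s,s'}$ be the law of the path on $(s,s']$ formed by $m+j$ independent uniform points of $(s,s+\ell/4]$.

\begin{lemma}
\label{lem:empty}
There is a constant $K_1$ such that, whenever $v_s(m,y)\le K$ and $\Lambda=\Lambda^j_{s,s'}$,
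\[
D\big(\Lambda\,\|\,Q(\cdot\mid y)\big)+\E_\Lambda\big[v_{s'}(0,y\cup Y')\big]\le K_1 .
\]
\end{lemma}

\begin{proof}
Start with $m$ packets, add $j$ at time $s$, and send nothing more. Let $P$ be the resulting law and write $\Phi=\Phi^{m+j}_{s,s'}(\cdot\mid y)$. Nonnegativity of regret gives $\Phi(P)\le K$.

The density of $\Lambda$ is bounded, and by~\eqref{eq:density} the density of $P$ is bounded below on the paths that $\Lambda$ charges. Hence $P=\beta\Lambda+(1-\beta)P'$ for a constant $\beta\in(0,1)$ and some law $P'$. By~\eqref{eq:mix},
\[
\beta\Phi(\Lambda)\le K+\ln2-(1-\beta)\Phi(P').
\]
The claim follows from~\eqref{eq:philow}.
\end{proof}

\subsubsection{Closely spaced arrivals have positive regret}
This is the step that uses $\mu_1<\mub$.

\begin{lemma}
\label{lem:stair}
There are constants $0<\delta\le\ell/(4r+2)$ and $\varepsilon_0>0$ with the following property. Let $b$ send one packet at each of the times $s_0<\cdots<s_r$, where $\delta\le s_r-s_0\le(2r+1)\delta$. If $y$ is a random path on $(0,s_0]$ with $\E[v_{s_0}(0,y)]\le K_1$, then
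\[
\E\big[\rho_{s_0,s_r}(b\mid0,y)\big]\ge\varepsilon_0 .
\]
\end{lemma}

\begin{proof}
Let $\theta=s_r-s_0$ and $P=P_{0,b}$. Let $P^+$ and $P^-$ be the laws on $(s_0,s_r]$ obtained by sending all $r+1$ packets at $s_0$ and at $s_r$, respectively. Thus $P^-$ is concentrated on the empty path. Put
\[
\alpha\defeq\frac{\mu_1}{\mu_{r+1}}\,e^{\mub\theta},\qquad \bar P\defeq\alpha P^++(1-\alpha)P^- .
\]
For small $\theta$ we have $\alpha<1$.

Compare the densities~\eqref{eq:density} of $P^+$ and $P$ on a nonempty path. The first departure contributes $\mu_{r+1}$ under $P^+$ and $\mu_1$ under $P$. Each later departure contributes at least as much under $P^+$ as under $P$, and the ratio of the exponential factors is at least $e^{-\mub\theta}$. So $\bar P\ge P$ on nonempty paths. On the empty path,
\[
P(\emptyset)=e^{-\mu_1\theta},\qquad \bar P(\emptyset)\ge1-\alpha\mu_{r+1}\theta=1-\mu_1\theta e^{\mub\theta}.
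\]
It follows that, for a constant $K_2$ and all small $\theta$, there is a law $P'$ with
\[
\bar P=(1-\eta)P+\eta P',\qquad \eta\defeq K_2\theta^2 .
\]
Any departure reveals that the coin selected $P^+$. The mutual information $I$ between this coin and the path therefore satisfies
\[
I\ge\big(1-\bar P(\emptyset)\big)\ln\frac1\alpha\ge\big(1-e^{-\mu_1\theta}\big)\ln\frac1\alpha .
\]

Fix $y$ with $v\defeq v_{s_0}(0,y)<\infty$. All three plans send $r+1$ packets, so the same functional $\Phi=\Phi^{r+1}_{s_0,s_r}(\cdot\mid y)$ applies to them. By~\eqref{eq:philow}, $\Phi\ge-K_3$ for a constant $K_3$. Using $\Phi(P^\pm)\le v$ and applying~\eqref{eq:mix} twice, we obtain
\[
v\ge\Phi(\bar P)+I\ge(1-\eta)\Phi(P)-\eta K_3-h_b(\eta)+I .
\]
The regret $\rho=v-\Phi(P)$ is nonnegative, so
\[
\rho\ge(1-\eta)\rho\ge I-h_b(\eta)-\eta(v+K_3).
\]
Averaging over $y$ gives
\[
\E[\rho]\ge\theta\,\mu_1\ln\frac{\mu_{r+1}}{\mu_1}-O\Big(\theta^2\ln\frac1\theta\Big).
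\]
This proves the lemma for a sufficiently small $\delta$.
\end{proof}

\subsubsection{Splicing schedules}
For an integer $k\ge0$ and a time $u\ge\ell$, say that a schedule has a \emph{$(k,u)$-step} if
\[
A_{u-\ell}=A_u=k<A_{u+\delta}.
\]
Let $w\ge1$ and $L\defeq w+2$. To a block $[t,t+L]\subseteq[0,T]$ we attach the times
\[
u_j\defeq t+1+w+2j\delta,\qquad 0\le j\le r .
\]
For a schedule $a$ and a path $h$ on $(0,t]$ with $|h|\le A_t$, let
\[
\rho_t(a,h)\defeq\rho_{t,t+L}\big(b\mid A_t-|h|,\,h\big),
\]
where $b$ lists the arrivals of $a$ in $(t,t+L]$.

\begin{lemma}
\label{lem:splice}
For every $w\ge1$ and integer $k^*\ge m$ there is $\kappa>0$, independent of $t$ and $T$, such that the following holds for $\Pi$-almost every $h$. Let $|h|+m\le k\le|h|+k^*$. Suppose that, for each $0\le j\le r$, the schedule $a^j$ has a $(k+j,u_j)$-step and sends at least $|h|$ packets by time $t$. Then
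\[
\max_{0\le j\le r}\rho_t(a^j,h)\ge\kappa .
\]
\end{lemma}

\begin{proof}
Write $u=u_0$. By Lemma~\ref{lem:bounded}, we may assume that $v_t(0,h)<\infty$ and that $v_{u-\ell/4}(m,\cdot)\le K$ on almost every extension of $h$. These conditions do not involve the schedules.

Let $s_j\in(u_j,u_j+\delta]$ be the time at which $a^j$ sends packet $k+j+1$, and set $s_{-1}\defeq s_0$. The times $s_0<\cdots<s_r$ satisfy the spacing condition of Lemma~\ref{lem:stair}. Let $b$ be the plan that sends one packet at each of them. Since $2r\delta\le\ell/2$,
\begin{equation}
\text{the arrival count of $a^j$ equals $k+j$ throughout $[u-\ell/2,\,s_j)$.}
\label{eq:flat}
\end{equation}

Define an auxiliary law $\tilde P$ for the continuation of $h$, as follows.
\begin{itemize}
\item There is no departure in $(t,u-\ell/2]$.
\item There are $k-|h|-m$ independent uniform departures in $(u-\ell/2,u-\ell/4]$.
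\item The path on $(u-\ell/4,s_0]$ has law $\Lambda^0_{u-\ell/4,s_0}$.
\item The path on $(s_0,s_r]$ has law $P_{0,b}$.
\end{itemize}
These parts are independent, and $Y_{s_0}=k$. Lemma~\ref{lem:empty} gives $\E_{\tilde P}[v_{s_0}(0,Y^{s_0})]\le K_1$.

Cut $b$ into plans $b_0,\ldots,b_r$, where $b_j$ is the plan on $[s_{j-1},s_j]$ that sends one packet at $s_j$. For a path $y$ on $(0,s_{j-1}]$ with $|y|\le k+j$, put
\[
\psi_j(y)\defeq\rho_{s_{j-1},s_j}\big(b_j\mid k+j-|y|,\,y\big)\ge0 .
\]
Lemma~\ref{lem:stair} and~\eqref{eq:add} give
\begin{equation}
\sum_{j=0}^r\E_{\tilde P}\big[\psi_j(Y^{s_{j-1}})\big]\ge\varepsilon_0 .
\label{eq:pieces}
\end{equation}
By~\eqref{eq:flat}, $b_j$ is also a piece of $a^j$, and it is preceded there by the same number $k+j$ of arrivals. Additivity and nonnegativity of regret therefore give
\begin{equation}
\rho_t(a^j,h)\ge\E_{a^j}\big[\psi_j(Y^{s_{j-1}})\mid Y^t=h\big].
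\label{eq:piece}
\end{equation}

It remains to compare the two laws on $(t,s_{j-1}]$. The density of $\tilde P$ with respect to $\Pi$ is bounded in terms of $L$, $k^*$, $\ell$, and the rates. It charges only paths that have no departure in $(t,u-\ell/2]$ and satisfy $Y_{s_{j-1}}\le k+j$. By~\eqref{eq:flat}, under $a^j$ the system is nonempty before each departure of such a path. Its density under $a^j$ is thus at least $(\mu_1\wedge1)^{k^*+r}e^{-\mub L}$.

The ratio of the two densities is consequently at most some $K_4=K_4(w,k^*)$. By~\eqref{eq:pieces} and~\eqref{eq:piece}, we may take $\kappa=\varepsilon_0/((r+1)K_4)$.
\end{proof}

\subsubsection{The contradiction}
Let $\Prob$ be the joint law of $a\sim\nu$ and its departures. Expectations without a subscript now refer to $\Prob$. For $u\ge\ell$, let $\mathcal{E}_u$ be the event that $a$ has a $(Y_u,u)$-step. In words, nothing arrives in $(u-\ell,u]$, the system is empty at time $u$, and a packet arrives in $(u,u+\delta]$.

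By stationarity, $p\defeq\Prob(\mathcal{E}_u)$ does not depend on $u$. By~\eqref{eq:ell}, there is $u\ge\ell$ for which the event $\{A_0=k_0,\ a_{k_0+1}\in(u,u+\delta]\}$ has positive probability. Given this event, $Y_u=k_0$ with positive probability. Hence $p>0$.

Let $f_w(y)\defeq\Prob(\mathcal{E}_w\mid Y^w=y)$. For $u\ge w$, stationarity gives $f_w(Y^u_{u-w})=\Prob(\mathcal{E}_u\mid Y^u_{u-w})$. Consequently,
\[
\E\big[(f_u(Y^u)-f_w(Y^u_{u-w}))^2\big]=\E[f_u(Y^u)^2]-\E[f_w(Y^w)^2].
\]
The second moments on the right are therefore nondecreasing in the window length, and they are bounded. Hence
\begin{equation}
\varepsilon(w)\defeq\sup_{u\ge w}\E\big|f_u(Y^u)-f_w(Y^u_{u-w})\big|\longrightarrow0\qquad\text{as }w\to\infty .
\label{eq:window}
\end{equation}

Fix $w\ge1$. Choose $k^*\ge m$ so that $\Prob(Y_w>k^*-m)\le p/2$, and take $\kappa$ from Lemma~\ref{lem:splice}. Let $T$ be a multiple of $L$. By~\eqref{eq:golden}, \eqref{eq:hyp}, and~\eqref{eq:vbounds}, the mean regret of $a$ on $[0,T]$, starting from the empty system, is at most $K-D(P_\nu\|Q)$. Split this regret and this divergence over the $T/L$ blocks, using~\eqref{eq:add} and the chain rule. Some block $[t,t+L]$ then satisfies
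\begin{equation}
\E[\rho_t(a,Y^t)]+\E\Big[D\big(P_\nu(\cdot\mid Y^t)\,\|\,Q(\cdot\mid Y^t)\big)\Big]\le\frac{KL}{T},
\label{eq:block}
\end{equation}
where the divergence is taken on $(t,t+L]$.

For this block, define the sets of indices
\[
\mathcal{G}_j(h)\defeq\Big\{k:\ \Prob\big(a\text{ has a $(k,u_j)$-step and }\rho_t(a,h)<\kappa\ \big|\ Y^t=h\big)>0\Big\}.
\]
Lemma~\ref{lem:splice} says that, for almost every $h$,
\begin{equation}
\text{each $k\in[\,|h|+m,\ |h|+k^*]$ satisfies $k+j\notin\mathcal{G}_j(h)$ for some $0\le j\le r$.}
\label{eq:holes}
\end{equation}
Consider the statistics
\[
\xi_j\defeq\mathbf{1}\big\{Y_{u_j}\notin\mathcal{G}_j(Y^t)\big\}\,f_w\big(Y^{u_j}_{u_j-w}\big)\in[0,1],
\qquad \xi\defeq\sum_{j=0}^r\xi_j .
\]
They are functions of $Y^{t+L}$. We show that $\xi$ has small mean under $\Prob$, but not under $Q$.

By the definition of $\mathcal{G}_j$, on the event $\mathcal{E}_{u_j}\cap\{Y_{u_j}\notin\mathcal{G}_j(Y^t)\}$ we have $\rho_t(a,Y^t)\ge\kappa$ almost surely. The indicator in $\xi_j$ is a function of $Y^{u_j}$. So~\eqref{eq:window}, \eqref{eq:block}, and Markov's inequality give
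\begin{equation}
\E[\xi]\le(r+1)\left(\varepsilon(w)+\frac{KL}{\kappa T}\right).
\label{eq:upper}
\end{equation}

For the lower bound, fix $h$ that satisfies~\eqref{eq:holes} and $v_t(m,h)\le K$. Let $R_j$ be the following law on $(t,u_j]$. The path on $(t,u_j-w]$ has law $\Lambda^j_{t,u_j-w}$, and it is followed by an independent path $\hat Y$ of duration $w$ with law $P_\nu$.

To compare $R_j$ with $Q(\cdot\mid h)$, start a fresh schedule $a\sim\nu$ from the empty system at time $u_j-w$. Nonnegativity of its regret, together with~\eqref{eq:golden}, \eqref{eq:vbounds}, and~\eqref{eq:hyp}, gives
\begin{align*}
v_{u_j-w}(0,y)&\ge I_w(\nu)+D\big(P_\nu\|Q(\cdot\mid y)\big)+\gamma\,\E[Y_w]-cw-K\\
&\ge D\big(P_\nu\|Q(\cdot\mid y)\big)-K .
\end{align*}
By the chain rule and Lemma~\ref{lem:empty},
\begin{equation}
D\big(R_j\,\|\,Q(\cdot\mid h)\big)\le K_1+K .
\label{eq:shift}
\end{equation}
This bound does not depend on $w$.

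Under $R_j$ we have $Y_{u_j}=|h|+m+|\hat Y|+j$. By~\eqref{eq:holes} and the choice of $k^*$,
\[
\sum_{j=0}^r\E_{R_j}[\xi_j]\ge\E\big[f_w(Y^w)\,\mathbf{1}\{Y_w\le k^*-m\}\big]\ge\frac p2 .
\]
So $\E_{R_j}[\xi_j]\ge p/(2r+2)$ for some $j$. Apply the data processing inequality to a bit that equals one with conditional probability $\xi_j$. With~\eqref{eq:shift}, this gives
\[
K_1+K\ge\frac{p}{2r+2}\,\ln\frac1{\E_{Q(\cdot\mid h)}[\xi_j]}-\ln2 .
\]
Hence, for almost every $h$,
\[
\E_{Q(\cdot\mid h)}[\xi]\ge p_0\defeq\exp\left(-\frac{(2r+2)(K_1+K+\ln2)}{p}\right).
\]
Pinsker's inequality and~\eqref{eq:block} now yield
\begin{equation}
\E[\xi]\ge p_0-(r+1)\sqrt{\frac{KL}{2T}} .
\label{eq:lower}
\end{equation}

Letting $T\to\infty$ in~\eqref{eq:upper} and~\eqref{eq:lower} gives $p_0\le(r+1)\varepsilon(w)$. The constant $p_0>0$ does not depend on $w$, so this contradicts~\eqref{eq:window}. \hfill$\square$

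\begin{rem}
The absence of feedback is essential in Lemma~\ref{lem:splice}. A schedule keeps its step even after the unlikely history $\tilde P$, which consists of a long silence followed by a burst. A strategy with feedback can react to that history.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:main}}
Case i is proved in~\cite{AV}. For case ii, let $0<\lambda<\mub$. Since $\Gamma$ is concave, there is $\gamma\in\mathbb{R}$ with $c(\gamma)=\Gamma(\lambda)+\gamma\lambda$. If $C(\lambda)\ge\Gamma(\lambda)$, the stationary input of Proposition~\ref{prop:stat} satisfies~\eqref{eq:hyp}, and $I_T(\nu)\ge\Gamma(\lambda)T\to\infty$. This contradicts Proposition~\ref{prop:key}. Hence
\[
C(\lambda)<\Gamma(\lambda)\le\CF(\lambda).
\]
The same argument, with $\gamma=0$ and the second input of Proposition~\ref{prop:stat}, gives
\[
C<c(0)=\sup_{0<\lambda<\mub}\Gamma(\lambda)\le\CF .
\]
This completes the proof. \hfill$\square$

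\subsection{Proof of Theorem~\ref{thm:heavy}: with feedback}
Rescale time so that $\mu=1$. Let $X_t\defeq(m-N_t)_+$ be the number of idle servers, so that the departure intensity is $m-X_{t-}$.

For any message, compare the law of $(d_1,\ldots,d_n)$ with that of the first $n$ points of a Poisson process of rate $m$. The log-likelihood ratio is at most $\int_0^{d_n}X_t\,dt$. Averaged over messages, this integral has mean $m\E[d_n]-n\le(m-\lambda)n/\lambda$. Fano's inequality gives $\CF(\lambda)\le m-\lambda$.

For the lower bound, use weak feedback and blocks of length $T$. At each block boundary, if no packet is waiting, send packets one after another until one of them has to wait. Every block then starts with exactly $m+1$ packets. In an \emph{on} block, send a packet whenever one enters service. In an \emph{off} block, send nothing. This defines a memoryless channel with two inputs.

The law $P_{\mathrm{on}}$ is Poisson of rate $m$. If $\zeta$ is the time needed to clear $m+1$ packets, then~\eqref{eq:comp} and $\varphi(0,m)=m$ give
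\[
D(P_{\mathrm{off}}\|P_{\mathrm{on}})\ge m(T-\E[\zeta]).
\]
Use the off block with probability $\varepsilon$. The output rate $\lambda$ is an affine function of $\varepsilon$, with $0<m-\lambda\le\varepsilon m$. The coding argument of Proposition~\ref{prop:ach} applies to this channel and gives
\[
\CWF(\lambda)\ge\frac\varepsilon T\,D\big(P_{\mathrm{off}}\,\|\,(1-\varepsilon)P_{\mathrm{on}}+\varepsilon P_{\mathrm{off}}\big).
\]
By lower semicontinuity,
\[
\liminf_{\lambda\uparrow m}\frac{\CWF(\lambda)}{m-\lambda}\ge1-\frac{\E[\zeta]}T .
\]
Letting $T\to\infty$ proves~\eqref{eq:heavyF}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:heavy}: without feedback}
We keep $\mu=1$. In this subsection $O(\cdot)$ hides only absolute constants. The first step shows that a schedule cannot arrange for a server to be idle at a distant time without accepting much idleness.

\begin{lemma}
\label{lem:insert}
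Let $z\ge2m$ be an integer and $g=z^3$. Every schedule $a$ satisfies
\[
P_a\big(X_s>0\text{ for some }s\in(g,9g]\big)\le\frac{2e}{z}\,\E_a\int_0^{9g}X_s\,ds+\frac4z .
\]
\end{lemma}

\begin{proof}
Drive the queue by a Poisson process of rate $m$ with independent marks uniform on $\{1,\ldots,m\}$. A point at time $s$ is a departure if its mark is at most $N_{s-}$, and is \emph{lost} otherwise. The mean number of points lost by time $9g$ is $\E_a\int_0^{9g}X_s\,ds$.

Add $z$ independent uniform marked points in $(0,g]$, and run the same schedule. Suppose that $X_s>0$ in the original system for some $s\in(g,9g]$. Then $A_s<Y_s+m$. The enlarged process has at least $Y_s+z$ points by time $s$, and at most $A_s$ of them are departures. So it loses at least $z-m\ge z/2$ points.

The law of the enlarged process has density $i(i-1)\cdots(i-z+1)/(mg)^z$ with respect to the original law, where $i$ is the number of points in $(0,g]$. This density is at most $e$ when $i\le mg(1+1/z)$. By Chebyshev's inequality, the enlarged process violates this condition with probability at most $mg/(mz^2-z)^2\le4/z$. Markov's inequality for the number of lost points under the original law completes the proof.
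\end{proof}

Fix an integer $T\ge1$ and a schedule $a$, and let
\[
\iota\defeq\E_a\int_0^TX_t\,dt .
\]
We construct a law $R$ on $(0,T]$, not depending on $a$, such that
\begin{equation}
D(P_a\|R)\le K_0\left(\frac{\ln m}m\right)^{1/3}\iota+O(m\ln m+\ln T).
\label{eq:goal}
\end{equation}
This suffices. Under the stationary input of Proposition~\ref{prop:stat}, the mean of $\iota$ is $(m-\lambda)T$. Averaging~\eqref{eq:goal}, using~\eqref{eq:golden}, and letting $T\to\infty$ then gives~\eqref{eq:heavyC}.

Replacing each $a_i$ by $a_i\wedge T$ changes neither side of~\eqref{eq:goal}. We may thus assume that $X_t=0$ for $t\ge T$.

\subsubsection{A coarse description of the idle servers}
Let $\Delta\defeq\lceil(m^2\ln m)^{1/3}\rceil$. Define an integer process $J_t$ that keeps its value as long as
\[
0\le X_t-\Delta J_t<2\Delta .
\]
At time $0$, and whenever this condition would fail, $J_t$ is set to $(\lceil X_t/\Delta\rceil-1)_+$. In particular, $m-\Delta J_t\ge1$. Let $\tau_1<\cdots<\tau_{\mathcal{N}}$ be the times in $(0,T)$ at which $J$ changes. Put $\tau_0=0$ and $g_l\defeq\tau_l-\tau_{l-1}$.

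The process $X$ increases only by unit steps, at departures. Hence each increase of $J$ is by one. It is preceded, since the previous $\tau_l$, by at least $\Delta$ departures that occur while $X\ge\Delta$. The mean number of such departures in $(0,T)$ is at most $m\iota/\Delta$. The number of decreases of $J$ exceeds the number of increases by at most $m$. Therefore
\begin{equation}
\E_a[\mathcal{N}]\le\frac{2m\iota}{\Delta^2}+m .
\label{eq:changes}
\end{equation}

Next we bound the number $\mathcal{N}_z$ of gaps with $g<g_l\le8g$, where $g=z^3$ and $z\ge2m$ is an integer. Let $t_1=0$, and let $t_{i+1}$ be the first $\tau_l$ that exceeds $t_i+g$, if there is one. Every $\tau_l$ lies in one of the intervals $[t_i,t_i+g]$. Each such interval contains the start of at most one gap counted by $\mathcal{N}_z$, and that gap ends in $(t_i+g,t_i+9g]$. Some server is idle at, or immediately before, every change of $J$.

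Apply Lemma~\ref{lem:insert} to the remaining schedule at each stopping time $t_i$. There are at most $\mathcal{N}+1$ of these times, and each instant lies in at most nine of the intervals $(t_i,t_i+9g]$. Hence
\[
\E_a[\mathcal{N}_z]\le\frac{18e\,\iota+4(\E_a[\mathcal{N}]+1)}{z}.
\]
Multiply by $\ln(2+8mz^3)$ and sum over the powers of two $z\ge2m$. The remaining gaps have length at most $64m^3$. We obtain
\begin{equation}
\E_a\sum_{l=1}^{\mathcal{N}}\ln(2+mg_l)\le O(\ln m)\big(\E_a[\mathcal{N}]+1\big)+O\Big(\frac{\ln m}m\Big)\iota .
\label{eq:gaps}
\end{equation}

\subsubsection{The test law}
Divide $(0,T]$ into slots $(k/m,(k+1)/m]$, $0\le k<mT$. To a sequence $\mathbf{j}=(j_k)$ of nonnegative integers with $\Delta j_k<m$, associate the Poisson law $R_{\mathbf{j}}$ with intensity $m-\Delta j_k$ in slot $k$. Give it the weight
\[
\omega(\mathbf{j})\defeq\frac1{m^2T}\prod\frac1{m\,i(i+1)} .
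\]
The product is over the changes of $\mathbf{j}$, and $i$ is the number of slots since the preceding change, or since the start. A sequence is determined by its initial value, its number of changes, and the spacing and new value of each change. So the weights sum to at most one. Let $R$ be the normalization of $\sum_{\mathbf{j}}\omega(\mathbf{j})R_{\mathbf{j}}$.

Bound the density of $R$ from below by the single term $\mathbf{j}=(J_{k/m})$. The corresponding intensity $q_t$ is predictable, so~\eqref{eq:comp} gives
\[
D(P_a\|R)\le\E_a\ln\frac1{\omega(\mathbf{j})}+\E_a\int_0^T\varphi(m-X_t,q_t)\,dt .
\]
Each change of $\mathbf{j}$ requires a change of $J$ in the preceding slot. Since $g\mapsto\ln(2+mg)$ is subadditive,
\[
\ln\frac1{\omega(\mathbf{j})}\le\ln(m^2T)+\mathcal{N}\ln m+2\sum_{l=1}^{\mathcal{N}}\ln(2+mg_l).
\]
In a slot where $J$ does not change, the inequality $\varphi(x,z)\le(x-z)^2/z$ gives
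\[
\varphi(m-X_t,q_t)\le\frac{(X_t-\Delta J_t)^2}{m-\Delta J_t}\le\frac{2\Delta X_t}{m}.
\]
Each of the other slots, of which there are at most $\mathcal{N}$, contributes at most $1+\ln m$ to the integral. Combining these bounds with~\eqref{eq:changes} and~\eqref{eq:gaps} yields
\[
D(P_a\|R)\le O\left(\frac\Delta m+\frac{m\ln m}{\Delta^2}+\frac{\ln m}m\right)\iota+O(m\ln m+\ln T).
\]
With our choice of $\Delta$, this is~\eqref{eq:goal}. \hfill$\square$

\section{Concluding remarks}
\label{s:conclusion}
Memoryless service does not by itself make feedback useless. Among the queues that satisfy~\eqref{eq:rates}, only the single exponential server gains nothing from feedback. For the $m$-server queue near saturation, the multiplicative gain grows without bound in $m$, even under weak feedback.

The proof of Theorem~\ref{thm:main} gives no numerical value for the gap, and both capacities remain unknown even for two servers. We have not shown that the order in~\eqref{eq:heavyC} is sharp, or decided whether weak feedback attains $\CF(\lambda)$ at a fixed output rate when $m\ge2$.

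The method uses two features of the model. The transmitter can infer the state of the queue from the departures, and a saturated state can be reached at once and cleared in finite mean time. The first feature is absent for tandem queues and for multiserver queues with general service times. The second is absent for the infinite-server queue. Our results do not cover these systems, nor queues in discrete time.

\begin{thebibliography}{99}

\bibitem{AV}
V.~Anantharam and S.~Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~4--18, 1996.

\bibitem{AT}
L.~Aptel and A.~Tchamkerten, ``Bits through queues with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1710.06190.

\bibitem{ST}
K.~R. Sahasranand and A.~Tchamkerten, ``Feedback increases the capacity of queues with bounded service times,'' arXiv:2309.14145, 2023.

\bibitem{SV}
R.~Sundaresan and S.~Verd\'u, ``Capacity of queues via point-process channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, pp.~2697--2709, 2006.

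\bibitem{Burke}
P.~J. Burke, ``The output of a queuing system,'' \emph{Oper. Res.}, vol.~4, pp.~699--704, 1956.

\bibitem{BA}
A.~S. Bedekar and M.~Azizo\u{g}lu, ``The information-theoretic capacity of discrete-time queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~2, pp.~446--461, 1998.

\bibitem{FGZ}
S.~Feng, C.~Gong, and W.~Zhang, ``Bits through queues with a hard packet budget,'' arXiv:2612.40354.

\bibitem{RM}
C.~Rose and I.~S. Mian, ``Inscribed matter communication: Part I,'' arXiv:1606.05023, 2016.

\bibitem{SOP}
D.~Shaviv, A.~\"Ozg\"ur, and H.~Permuter, ``Can feedback increase the capacity of the energy harvesting channel?'' arXiv:1506.02026, 2015.

\bibitem{Thangaraj}
A.~Thangaraj, ``Dual capacity upper bounds for noisy runlength constrained channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, 2017.

\bibitem{PAW}
H.~H. Permuter, H.~Asnani, and T.~Weissman, ``Capacity of a POST channel with and without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, pp.~6041--6057, 2014.

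\bibitem{ZCW}
X.~Zhang, J.~Chen, and G.~Wang, ``Feedback does not increase the capacity of approximately memoryless surjective POST channels,'' arXiv:2603.08886, 2026.

\bibitem{Kemperman}
J.~H.~B. Kemperman, ``On the Shannon capacity of an arbitrary channel,'' \emph{Indag. Math. (Proc.)}, vol.~77, no.~2, pp.~101--115, 1974.

\bibitem{HSPKS}
B.~Huleihel, O.~Sabag, H.~H. Permuter, N.~Kashyap, and S.~Shamai, ``Computable upper bounds on the capacity of finite-state channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~9, 2021.

\bibitem{BLP}
J.~Bricmont, J.~L. Lebowitz, and C.~E. Pfister, ``On the equivalence of boundary conditions,'' \emph{J. Stat. Phys.}, vol.~21, pp.~573--582, 1979.

\bibitem{Verdu}
S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, pp.~1019--1030, 1990.

\bibitem{BC}
A.~R. Barron and T.~M. Cover, ``Minimum complexity density estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~4, pp.~1034--1054, 1991.

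\bibitem{Bremaud}
P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. New York: Springer, 1981.

\bibitem{PW}
Y.~Polyanskiy and Y.~Wu, \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\end{thebibliography}

\end{document}
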